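# A Tighter Outer Bound for Erasure Broadcast Channels with Intermittent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acknowledgments allow a transmitter to exploit overheard packets, but they can themselves be lost. Vahid, Lin and Wang gave an outer bound for the two-user erasure broadcast channel with such intermittent feedback and conjectured that it is the capacity region. We disprove this conjecture with a new explicit outer bound, valid for arbitrary codes over any fixed finite field. Suppose that, for each receiver, some feedback outcome makes that receiver the likelier one to have obtained the symbol, without making this certain. Then no boundary point of the conjectured region with two positive rates is achievable, although the gap we prove is numerically very small. When both receivers know what feedback reached the transmitter, this condition is exact: if it fails, a new protocol attains a segment of the boundary. Under the same assumption, the protocol gives the whole capacity region in new cases, including unequal erasure probabilities with sufficiently reliable feedback links that fail together.

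**Index Terms.** Erasure broadcast channel, intermittent feedback, delayed CSI, capacity region, outer bound.

## I. Introduction

A wireless packet that misses its destination is often overheard by another user. If delayed channel state information (CSI) tells the transmitter who heard what, one coded retransmission can serve two users. The links that carry CSI are unreliable, however, so the transmitter may learn only that one user is more likely than the other to hold a packet. This paper asks how much such knowledge is worth.

We consider the two-user erasure broadcast channel (BC) in which each receiver's state either reaches the transmitter with unit delay or is erased. With reliable feedback from both receivers, the capacity region was found by Georgiadis and Tassiulas [2]. Lin, Wang and Vahid [3] showed that reliable feedback from one receiver attains the same region.

The closest earlier work is that of Vahid, Lin and Wang [1], who derived an outer bound for general intermittent feedback. They showed that it is tight when one receiver's feedback never fails, and when the forward erasure probabilities are equal and all feedback links fail together. They conjectured that it is always tight, and singled out the symmetric channel with independent links. Later, Chu et al. [4] identified boundaries of the capacity region for equal erasure probabilities when one receiver is silent.

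We make two contributions. First, we add an explicit nonnegative term to each inequality of [1] and determine when it is positive. This refutes the conjecture, in particular on the symmetric channel for every erasure probability in $(0,1)$. Second, assuming that the receivers know the transmitter's feedback, we give a protocol for arbitrary link statistics. It attains a segment of the boundary of the region of [1] whenever the added terms vanish identically, and the entire region under a further simple condition.

The converse starts from the entropy comparison in [1]. It adds three tools from elsewhere: the derivative identity for erasure EXIT functions [6], the conditional copy of Zhang and Yeung [7], and a variance comparison among several looks at one symbol, in the spirit of Reeves and Pfister [8]. The protocol combines the overheard symbols of [2] with the idea in [3] of repeating a symbol underneath fresh random linear combinations.

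A related line of work is blind index coding [5], [9], where the transmitter knows only the statistics of the receivers' caches. In the present problem there are no caches, and the uncertainty is created during transmission.

Section II gives the model and Section III the results. Sections IV–VI contain the proofs, and Sections VII and VIII discuss what remains open.

## II. Problem Formulation

A transmitter $\mathsf{Tx}$ sends independent uniform messages $W_1,W_2$ to $\mathsf{Rx}_1,\mathsf{Rx}_2$ in $n$ slots, where $W_i$ takes $\lceil q^{nR_i}\rceil$ values. The input is $X[t]\in\mathbb F_q$, and $q=2$ is the model of [1]. Receiver $i$ observes $S_i[t]\in\{0,1\}$ and $Y_i[t]=S_i[t]X[t]$. Write $\bar i=3-i$ and
$$\delta_i=P\{S_i=0\}<1,\qquad m_i=1-\delta_i,\qquad \delta_{12}=P\{S_1=S_2=0\}.$$

The state $S_i[t]$ reaches $\mathsf{Tx}$ if $S_{FiT}[t]=1$, and reaches $\mathsf{Rx}_{\bar i}$ if $S_{Fi\bar i}[t]=1$. These four binary feedback states have an arbitrary joint law and are independent of the forward states. The states are i.i.d. over time and independent of the messages. Let $\delta_{FF}=P\{S_{F1T}=S_{F2T}=0\}$.

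After slot $t$, the transmitter obtains the *report*
$$T[t]=\big(S_{F1T}[t],\ S_{F2T}[t],\ S_{F1T}[t]S_1[t],\ S_{F2T}[t]S_2[t]\big),$$
and it encodes as $X[t]=f_t(W_1,W_2,T^{t-1})$. Receiver $i$ decodes from the sequences $Y_i$, $S_i$, $S_{FiT}$, $S_{F\bar ii}$ and $S_{F\bar ii}S_{\bar i}$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

We call the feedback *public* if $S_{FiT}=S_{Fi\bar i}$ for $i=1,2$. Both receivers then know $T^n$. Only our achievability results assume this.

For each report $\tau$ of positive probability, define
$$\pi(\tau)=P\{T=\tau\},\qquad p_i(\tau)=P\{S_i=1\mid T=\tau\}.$$
If $\tau$ reveals at least one state, then $\max_i p_i(\tau)$ is the conditional probability that some receiver obtained the symbol. Hence
$$A\triangleq\sum_\tau\pi(\tau)\max_i p_i(\tau)=\delta_{FF}\big(1-\min_j\delta_j\big)+(1-\delta_{FF})(1-\delta_{12}).$$
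In this notation, [1, Theorem 3.1] states that $\mathcal C$ is contained in
$$\mathcal C_{\rm out}=\Big\{(R_1,R_2)\ge0:\ \frac{R_i}{A}+\frac{R_{\bar i}}{m_{\bar i}}\le1,\ i=1,2\Big\}.$$

The reports that favor $\mathsf{Rx}_i$ without confirming reception form the set
$$\mathcal B_i=\{\tau:\ p_{\bar i}(\tau)<p_i(\tau)<1\}.$$
We measure their weight by
$$\gamma_i=\frac1A\max_{\tau\in\mathcal B_i}\ \pi(\tau)\min\{p_i(\tau)-p_{\bar i}(\tau),\ 1-p_i(\tau)\},$$
with $\gamma_i=0$ if $\mathcal B_i$ is empty. Note that $0\le\gamma_i\le1$.

*Remark 2.1.* Suppose all four values of $(S_1,S_2)$ have positive probability. Then $\mathcal B_1$ can contain only the lone report "$S_2=0$" and, if $\delta_1<\delta_2$, the empty report. Thus $\gamma_1>0$ exactly when

- the feedback of $\mathsf{Rx}_2$ arrives alone with positive probability, or
- $\delta_{FF}>0$ and $\delta_1<\delta_2$.

The condition for $\gamma_2>0$ is symmetric.

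## III. Statement of the Main Results

Define
$$\psi(u)=\frac{u}{128\ln^2(12q/u)}\quad(0<u\le1),\qquad\psi(0)=0.$$

**Theorem 3.1.** For every channel of Section II, every $(R_1,R_2)\in\mathcal C$ satisfies
$$\frac{R_i}{A}+\frac{R_{\bar i}}{m_{\bar i}}+\min\Big\{\gamma_{\bar i},\frac1{200}\Big\}^2\,\psi\Big(\frac{\gamma_iR_i}{A}\Big)\le1,\qquad i=1,2.\tag{1}$$
This holds even if both decoders know all forward and feedback states. In particular, if $\gamma_1\gamma_2>0$, no boundary point of $\mathcal C_{\rm out}$ with $R_1,R_2>0$ belongs to $\mathcal C$.

When $\gamma_1\gamma_2>0$, the added term has the best possible order in $R_i$ up to the squared logarithm, because time sharing leaves a slack of only $R_i(1/m_i-1/A)$. For packets of $\ell$ bits, with the rates and statistics fixed, it is of order $1/\ell^2$.

*Remark 3.1 (It matters who reports).* If $\delta_{FF}=0$, then $\mathcal C_{\rm out}$ is the capacity region with global delayed CSI, and one fixed reporting receiver attains it [3]. Suppose instead that a fair coin selects the reporting receiver in each slot, and that all four forward states occur. By Remark 2.1 and Theorem 3.1, the capacity region is then strictly smaller.

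We next turn to achievability. If $A=\max_i m_i$, then $\mathcal C_{\rm out}$ is the time-sharing triangle and equals $\mathcal C$. Otherwise, let $\mathcal K_i=\{\tau:p_{\bar i}(\tau)\le p_i(\tau)<1\}$ and
$$w_i=\sum_{\tau\in\mathcal B_i}\pi(\tau)\big(1-p_i(\tau)\big),\qquad g_i=\sum_{\tau\in\mathcal B_i}\pi(\tau)\big(p_i(\tau)-p_{\bar i}(\tau)\big),$$
$$A_i=\frac{(A-g_{\bar i})(A+w_i)}{A+w_i-g_{\bar i}},\qquad D_i=\frac{(A-g_{\bar i})(A+w_1+w_2)}{A+w_i-g_{\bar i}},\qquad N_i=1+\frac{\pi(\mathcal B_{\bar i})}{1-\pi(\mathcal K_{\bar i})}.$$
The denominators are positive, since $A-g_{\bar i}\ge m_i$ and since $A>m_{\bar i}$ forces $\pi(\mathcal K_{\bar i})<1$.

**Theorem 3.2.** If the feedback is public and $A>\max_i m_i$, then $\mathcal C$ contains all nonnegative pairs with
$$\frac{R_1}{A_1}+\frac{R_2}{m_2}\le1,\qquad\frac{R_1}{m_1}+\frac{R_2}{A_2}\le1,\qquad\frac{N_1R_1}{D_1}+\frac{N_2R_2}{D_2}\le1.\tag{2}$$

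Together, the two theorems show that the condition $\gamma_1\gamma_2>0$ cannot be weakened. Let $P_{\rm ACK}=P\{S_{F1T}S_1=1\text{ or }S_{F2T}S_2=1\}$.

**Theorem 3.3.** Let the feedback be public.

1. $\mathcal C$ contains a boundary point of $\mathcal C_{\rm out}$ with $R_1,R_2>0$ if and only if $\gamma_1\gamma_2=0$. In that case it contains a segment of such points.
2. If $\gamma_1=0$, and either $\gamma_2=0$ or $P_{\rm ACK}\ge1-\delta_1$, then $\mathcal C=\mathcal C_{\rm out}$. The same holds with the users exchanged.
3. Let $S_1,S_2,S_{F1T},S_{F2T}$ be independent, each equal to zero with probability $\delta\in(0,1)$. The largest $R$ with $(R,R)\in\mathcal C$ satisfies
$$R<\frac{(1-\delta)(1+\delta-\delta^3)}{2+\delta-\delta^3}.\tag{3}$$
If $\delta\le1/2$, it also satisfies
$$R\ge\frac{(1-\delta^2)(1+\delta-\delta^2)}{2+3\delta-\delta^2}>\frac{1-\delta^2}{2+\delta+\delta^3}.\tag{4}$$

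For public feedback, Part 2 contains both cases of [1, Theorem 3.2]. It also settles feedback links that fail together with $\delta_1\ne\delta_2$, provided that
$$(1-\delta_{FF})(1-\delta_{12})\ge1-\max_i\delta_i.$$
For independent forward links with $\delta_1=1/2$ and $\delta_2=1/4$, this covers every $\delta_{FF}\le3/7$.

Part 3 is the setting of [1, Theorem 3.3]. The right side of (3) is the conjectured capacity, and the last expression in (4) is the rate achieved there. For $q=2$ and $\delta=1/2$, the interval $[2/7,\ 11/38]$ of [1] becomes
$$\frac{15}{52}\le R\le\frac{11}{38}-5\cdot10^{-11}.$$
We have not optimized the constants in (1).

## IV. Proof of Theorem 3.1: Outer Bounds

By symmetry and continuity, it suffices to prove (1) for $i=1$ and an achievable pair. Fix a sequence of codes with vanishing error, and give all states to both decoders. Entropies are in nats. The single-user bound gives $R_1\le m_1\le A$. Put
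$$\rho=R_1\ln q,\qquad\Delta=1-\frac{R_1}{A}-\frac{R_2}{m_2}.$$

The proof has three steps. Step 1 shows that a small $\Delta$ nearly determines the entropy seen by a family of virtual receivers. Step 2 shows that the posterior variance of an unobserved symbol then falls only slowly as the virtual receiver improves. Step 3 shows that its entropy falls too fast for this to be possible.

**Step 1: Virtual receivers.** Let $\xi_1,\dots,\xi_n$ be i.i.d. uniform on $(0,1]$ and independent of everything else. Let $\Omega_t=(T[t],\xi_t)$ and $\Omega=\Omega^n$. A *profile* $p$ assigns a number $p(\tau)\in[0,1]$ to each report. Its output $Y(p)$ reveals $X[t]$ exactly when $\xi_t\le p(T[t])$. Define
$$m(p)=\sum_\tau\pi(\tau)p(\tau),\qquad F(p)=\frac1nH\big(Y(p)\mid W_2,\Omega\big),$$
$$h(p)=\frac1n\sum_{t=1}^nH\big(X[t]\mid Y(p)^{t-1},W_2,\Omega^{t-1}\big).$$
The variables $\Omega_t,\dots,\Omega_n$ are independent of $(X^t,W_2,\Omega^{t-1})$, so the chain rule gives
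$$F(p)=m(p)h(p).\tag{5}$$
A larger profile reveals more symbols. Hence $F$ is nondecreasing and $h$ is nonincreasing in $p$.

Let $\Sigma$ denote all forward and feedback states. For each value of $\Sigma$, the entropy of $Y_i^n$ given $W_2$ depends only on $T^n$ and the set $\{t:S_i[t]=1\}$. This pair has the same law as $T^n$ and $\{t:\xi_t\le p_i(T[t])\}$. Therefore $H(Y_i^n\mid W_2,\Sigma)=nF(p_i)$. Fano's inequality gives
$$n\rho-o(n)\le I(W_1;Y_1^n\mid W_2,\Sigma)=nF(p_1),$$
$$nR_2\ln q-o(n)\le I(W_2;Y_2^n\mid\Sigma)\le nm_2\ln q-nF(p_2).$$
Since $m(p_2)=m_2$, these yield
$$F(p_1)\ge\rho-o(1),\qquad h(p_2)\le\frac\rho A+\Delta\ln q+o(1).\tag{6}$$

Applying (5) to $\max(p_1,p_2)$ gives $F(p_1)\le Ah(p_2)$, so $\Delta\ge0$. This recovers the bound of [1] and proves (1) when $\gamma_1\gamma_2R_1=0$. From now on, assume $\gamma_1\gamma_2R_1>0$.

Let $a\in\mathcal B_1$ and $b\in\mathcal B_2$ attain the maxima defining $\gamma_1$ and $\gamma_2$. Write $x_i=p_i(a)$ and $y_i=p_i(b)$, so that
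$$x_2<x_1<1,\qquad y_1<y_2<1.$$
Let $(x,y)$ denote the profile equal to $x$ at $a$, to $y$ at $b$, and to $\max(p_1,p_2)$ elsewhere. For $x\le x_1$, define
$$\bar F(x,y)=\rho\,\frac{m(x,y)}{m(x_1,y)}=\rho-\frac{\rho\,\pi(a)(x_1-x)}{A+\pi(b)(y-y_2)}.$$

**Claim 4.1.** Fix $\sigma>\Delta\ln q$. For all sufficiently large $n$, all $x,x'\in[x_2,x_1]$ and all $y\in[y_1,1]$,
$$(F-\bar F)(x,y_2)-(F-\bar F)(x',y)\le A\sigma.\tag{7}$$

*Proof of Claim 4.1.* The profile $(x_1,y)$ dominates both $(x',y)$ and $p_1$. By (5) and (6),
$$F(x',y)\ge m(x',y)h(x_1,y)=\frac{m(x',y)}{m(x_1,y)}F(x_1,y)\ge\bar F(x',y)-o(1).$$
The profile $(x,y_2)$ dominates $p_2$, and $m(x,y_2)\le m(x_1,y_2)=A$. Hence
$$F(x,y_2)\le m(x,y_2)h(p_2)\le\bar F(x,y_2)+A\Delta\ln q+o(1).$$
Both error terms are uniform in $x,x',y$. Subtracting proves the claim. ∎

**Step 2: Entropy and variance of unobserved symbols.** Fix $\sigma$ and $n$ as in Claim 4.1. A subscript $\Omega$ on $H$, $I$, $P$ or $\mathbb E$ means that the quantity is computed for a fixed value of $\Omega$. Define
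$$Z_x=\big(W_2,Y(x,y_2)\big),\qquad B=\{s:\ T[s]=b,\ \xi_s>y_2\}.$$
Thus $B$ consists of the slots with report $b$ that $Z_x$ does not reveal. For numbers $\phi_s$ depending on $\Omega$, define the normalized average
$$\langle\phi_s\rangle=\frac{\mathbb E\sum_{s\in B}\phi_s}{n\pi(b)(1-y_2)}.$$
Let $e_s\in\mathbb R^q$ be the indicator vector of $X[s]$, and put
$$\mathsf H(x)=\big\langle H_\Omega(X[s]\mid Z_x)\big\rangle,\qquad\mathsf V(x)=\Big\langle\mathbb E_\Omega\big|e_s-\mathbb E_\Omega[e_s\mid Z_x]\big|^2\Big\rangle.$$

For $0<\lambda\le1$, these quantities satisfy
$$\mathsf V(x)\le\mathsf H(x)\le\mathsf V(x)\ln(q/\lambda)+\lambda.\tag{8}$$
To see this, consider one distribution $Q$ on $\mathbb F_q$. Its indicator vector has variance $v=\sum_zQ(z)(1-Q(z))$, which is at most $H(Q)$. With $\alpha=1-\max Q\le v$, Fano's inequality gives
$$H(Q)\le\alpha\ln(1/\alpha)+\alpha+\alpha\ln q\le\alpha\ln(q/\lambda)+\lambda,$$
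where we used $\alpha\ln(\lambda/\alpha)\le\lambda-\alpha$. Averaging over posterior distributions proves (8).

Let $\varepsilon_0=\frac14\min\{x_1-x_2,\,1-x_1\}$. For the next two claims, fix $0<\varepsilon\le\varepsilon_0$ and $0<\theta\le\min\{\gamma_2,1/200\}$, and set
$$x=x_1-\varepsilon,\qquad c=\frac{\rho\,\pi(a)\varepsilon}{A^2},\qquad\eta=\frac{\theta A}{\pi(b)},\qquad\mathsf H^+=\frac{F(x,y_2+\eta)-F(x,y_2)}{\theta A}.$$
Since $\theta\le\gamma_2$, both $y_2-\eta$ and $y_2+\eta$ lie in $[y_1,1]$.

**Claim 4.2.**
$$\frac c{1+\theta}-\frac\sigma\theta\ \le\ \mathsf H^+\ \le\ \mathsf H(x)\ \le\ \frac c{1-\theta}+\frac\sigma\theta.$$

*Proof of Claim 4.2.* Fix $T^n$ and the set of revealed slots whose report is not $b$. The output entropy given $W_2$ is then a submodular function $G(O)$ of the set $O$ of revealed $b$-slots. Each $b$-slot lies in $O$ independently with probability $y$, so
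$$\frac{d}{dy}\mathbb E\,G(O)=\sum_{s:T[s]=b}\mathbb E\big[G(O\cup\{s\})-G(O\setminus\{s\})\big].$$
By submodularity, this derivative is nonincreasing in $y$. The $s$th difference is independent of the event $s\notin O$, which has probability $1-y$. On that event it equals the conditional entropy of $X[s]$ given $W_2$ and the output. Averaging shows that $F(x,\cdot)$ is concave and that $\partial_yF(x,y_2)=\pi(b)\mathsf H(x)$. Therefore
$$\mathsf H^+\le\mathsf H(x)\le\frac{F(x,y_2)-F(x,y_2-\eta)}{\theta A}.$$
With $\bar F$ in place of $F$, the left and right quotients equal $c/(1+\theta)$ and $c/(1-\theta)$. Applying (7) to each completes the proof. ∎

**Claim 4.3.** If
$$\frac{2c\theta}{1-\theta^2}+\frac{4\sigma}\theta\le\frac{\mathsf V(x)}{96},\tag{9}$$
then $\mathsf V(x+\varepsilon/2)\ge\mathsf V(x)/\sqrt2$.

*Proof of Claim 4.3.* Write $r=\varepsilon/2$, $Z=Z_x$, $V=\mathsf V(x)$ and $d=V-\mathsf V(x+r)$. By (9), $V>0$. Since $x+10r=x_1+4\varepsilon\le1$, we can define ten disjoint additional looks,
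$$U_j=\big(X[t]:\ T[t]=a,\ x+(j-1)r<\xi_t\le x+jr\big),\qquad j=1,\dots,10.$$
Their index sets are exchangeable given $T^n$ and the set of slots revealed by $Z$.

*(a) Two looks are nearly independent.* We have $x+2r=x_1$, and $\bar F$ is affine in its first argument. Exchangeability and two applications of (7) give
$$\mathbb E\,I_\Omega(U_1;U_2\mid Z)=n\big[2F(x+r,y_2)-F(x,y_2)-F(x+2r,y_2)\big]\le2nA\sigma.\tag{10}$$

*(b) Passing to single symbols.* Draw $\tilde X^n$ from the conditional law of $X^n$ given $(\Omega,Z,U_1)$, using fresh randomness. Given $\Omega$, the pair $(\tilde X^n,Z)$ has the law of $(X^n,Z)$, and $\tilde X^n-(Z,U_1)-U_2$ is a Markov chain. Define
$$\iota=\big\langle I_\Omega(\tilde X[s];U_2\mid Z)\big\rangle,\qquad B'=\{s\in B:\ \xi_s\le y_2+\eta\}.$$
Subadditivity of entropy, followed by data processing, gives
$$\begin{aligned}\sum_{s\in B'}I_\Omega(\tilde X[s];U_2\mid Z)&\le\sum_{s\in B'}H_\Omega(\tilde X[s]\mid Z)-H_\Omega(\tilde X_{B'}\mid Z,U_2)\\&\le\sum_{s\in B'}H_\Omega(X[s]\mid Z)-H_\Omega(X_{B'}\mid Z)+I_\Omega(U_1;U_2\mid Z).\end{aligned}$$

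The summands in the first and last sums depend on $\Omega$ only through $T^n$ and the index sets of $Z,U_1,U_2$. Given these, each $s\in B$ belongs to $B'$ with probability $\eta/(1-y_2)$. The two sums therefore have expectations $n\theta A\iota$ and $n\theta A\,\mathsf H(x)$. Also, $\mathbb E\,H_\Omega(X_{B'}\mid Z)=n\theta A\,\mathsf H^+$. By (10), Claim 4.2 and (9),
$$\iota\le\mathsf H(x)-\mathsf H^++\frac{2\sigma}\theta\le\frac{2c\theta}{1-\theta^2}+\frac{4\sigma}\theta\le\frac V{96}.\tag{11}$$

*(c) Nearly orthogonal estimates.* For families $f=(f_s)$ and $f'=(f'_s)$ of random vectors, use the inner product $(f,f')=\langle\mathbb E_\Omega[f_s\cdot f'_s]\rangle$. Put
$$f_{0,s}=e_s-\mathbb E_\Omega[e_s\mid Z],\qquad f_{j,s}=\mathbb E_\Omega[f_{0,s}\mid Z,U_j]\quad(1\le j\le10).$$
Conditional expectation is an orthogonal projection, and $(Z,U_1)$ is equivalent to $Z_{x+r}$. With exchangeability, this gives
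$$\|f_0\|^2=V,\qquad(f_0,f_j)=\|f_j\|^2=d,\qquad(f_j,f_k)=(f_1,f_2)\quad(1\le j<k\le10).$$

By the construction of $\tilde X^n$,
$$\mathbb E_\Omega[f_{1,s}\mid Z,U_2]=P_\Omega(\tilde X[s]=\cdot\mid Z,U_2)-P_\Omega(\tilde X[s]=\cdot\mid Z).$$
Any two distributions satisfy $|Q-Q'|^2\le\frac12\|Q-Q'\|_1^2\le D(Q\|Q')$, the last step being Pinsker's inequality. The family just displayed therefore has squared norm at most $\iota$. Since $f_2$ is a function of $(\Omega,Z,U_2)$, Cauchy–Schwarz gives $(f_1,f_2)\le\sqrt{\iota d}$.

A second application of Cauchy–Schwarz yields
$$100d^2=\Big(f_0,\sum_{j=1}^{10}f_j\Big)^2\le V\big(10d+90\sqrt{\iota d}\big).$$
If $d>0$, it follows that $d/V\le1/10+\sqrt{\iota/d}$. If the claim failed, we would have $d>(1-2^{-1/2})V>0.29V$. Then
$$\iota\ge d\,(d/V-0.1)^2>0.29\cdot0.19^2\,V>V/96,$$
which contradicts (11). ∎

**Step 3: Comparing the two rates of decay.** Set
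$$u=\frac{\gamma_1R_1}A,\qquad c_0=\frac{\rho\,\pi(a)\varepsilon_0}{A^2}=\frac{u\ln q}4,\qquad L=2\ln\frac{12q}u,\qquad\kappa=\frac12\min\Big\{\gamma_2,\frac1{200}\Big\}.$$
Let $\sigma=c_0\kappa^2/(2L^2)$. Then $\sigma/\ln q$ is exactly the added term in (1). Suppose (1) fails. Then $\sigma>\Delta\ln q$, so Claims 4.1–4.3 apply for large $n$.

Let $J$ be the least integer with $2^{J/2}\ge\sqrt2L$. Then $J\ge1$ and $2^{J/2}<2L$. For $0\le j\le J$, take
$$\varepsilon_j=2^{-j}\varepsilon_0,\qquad c_j=2^{-j}c_0,\qquad\theta_j=2^{j/2}\kappa/L.$$
These satisfy $\theta_j<2\kappa=\min\{\gamma_2,1/200\}$ and $\sigma/\theta_j=c_j\theta_j/2$. Write $H_j=\mathsf H(x_1-\varepsilon_j)$ and $V_j=\mathsf V(x_1-\varepsilon_j)$. Claim 4.2 gives
$$0.99\,c_j\le H_j\le1.01\,c_j.\tag{12}$$

We prove by induction that
$$V_j\ge2^{-j/2}c_0/L,\qquad0\le j\le J.\tag{13}$$
For $j=0$, use (8) with $\lambda=u/12=c_0/(3\ln q)<0.49c_0$. Together with (12), this gives $V_0\ge0.5c_0/\ln(12q/u)=c_0/L$.

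If (13) holds for some $j<J$, then
$$\frac{2c_j\theta_j}{1-\theta_j^2}+\frac{4\sigma}{\theta_j}\le4.1\,c_j\theta_j=4.1\,\kappa\,\frac{2^{-j/2}c_0}{L}\le\frac{4.1}{400}V_j<\frac{V_j}{96}.$$
Claim 4.3 gives $V_{j+1}\ge V_j/\sqrt2$, which completes the induction.

At $j=J$, inequalities (8), (12) and (13) give
$$1.01\,c_J\ge H_J\ge V_J\ge\frac{2^{J/2}}L\,c_J\ge\sqrt2\,c_J.$$
This is impossible because $c_J>0$. Theorem 3.1 follows. ∎

## V. Proof of Theorem 3.2: Transmission Protocol

Since $\mathcal C$ is closed, we may assume that all inequalities in (2) are strict. Choose $\nu_i>R_i/D_i$ close enough to $R_i/D_i$ that
$$\nu_1N_1+\nu_2N_2<1,\qquad\nu_iD_i+\nu_{\bar i}\frac{m_iD_{\bar i}}{A_{\bar i}}<m_i\quad(i=1,2).\tag{14}$$

**Transmission protocol.** There are $K+1$ blocks of $n$ slots. Each block carries $\lfloor nR_i\rfloor$ message symbols for user $i$, and those of the last block are dummies. From them, the transmitter forms $\lfloor n\nu_i\rfloor$ *coded symbols*, which are linear combinations with independent uniform coefficients. All coefficients are known to all nodes.

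Each input is the sum of a *private part* and a *common part*. The private parts are scheduled in two phases.

**Phase 1.** The coded symbols of user 1 are sent in turn, each during a *run* of consecutive slots. If the first report of a run is outside $\mathcal B_2$, the run ends. Otherwise the symbol is repeated until a report outside $\mathcal K_2$ occurs. If the last report of the run has $p_2=1$, the symbol joins the *pool* of this block.

**Phase 2.** The same is done with the users exchanged, using the same pool. Any remaining slots have private part zero. An error is declared if the two phases need more than $n$ slots.

**Common part.** In every slot, the common part is a fresh uniformly random linear combination of the previous block's pool. It is zero in the first block.

The schedule depends only on the reports, so both receivers know it.

**Statistics of a run.** Say that a receiver *hears* a coded symbol if it receives at least one slot of its run. Consider a run of user 1. Its mean length is $N_1$.

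Let $M_j$ be the expected number of its slots that begin before $\mathsf{Rx}_j$ has heard the symbol. With $u_j(\mathcal S)=P\{T\in\mathcal S,\ S_j=0\}$, summing a geometric series gives
$$M_j=1+\frac{u_j(\mathcal B_2)}{1-u_j(\mathcal K_2)}.$$
The sets $\mathcal K_2$ and $\mathcal B_1$ partition the reports with $\max_ip_i<1$, so $1-A=u_2(\mathcal K_2)+w_1$. Also, $u_2(\mathcal B_2)=w_2$, and $u_1(\mathcal S)-u_2(\mathcal S)=g_2$ for both $\mathcal S=\mathcal B_2$ and $\mathcal S=\mathcal K_2$. Hence
$$M_1=\frac{A+w_1+w_2}{A+w_1-g_2},\qquad M_2=\frac{A+w_1+w_2}{A+w_1}.$$
In particular, $\mathsf{Rx}_2$ hears the symbol with probability $m_2M_2=m_2D_1/A_1$.

The symbol is heard by $\mathsf{Rx}_1$ or pooled exactly when some slot of its run has $S_1=1$ or $p_2(T)=1$. In one slot this event has probability $A-g_2$, and a report with $p_2=1$ always ends the run. Summing over the first slot in which the event occurs, the symbol is heard by $\mathsf{Rx}_1$ or pooled with probability $(A-g_2)M_1=D_1$. The formulas for user 2 are symmetric.

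Runs of the same user are i.i.d. By the law of large numbers, all counts below hold up to $o(n)$ with probability tending to one. In particular, by (14), both phases fit into the block.

**Decoding.** We treat $\mathsf{Rx}_1$ and show by induction that, after each block, it knows every coded symbol it heard in that block. Let $P_1$ be the probability that it hears a given symbol of user 1.

Every user-2 symbol in the previous pool was heard by $\mathsf{Rx}_1$, because its last report had $p_1=1$. By the induction hypothesis, the unknown pool symbols are at most the $n\nu_1(D_1-P_1)$ pooled user-1 symbols that it did not hear.

In the current block, $\mathsf{Rx}_1$ sets aside its first reception from each run and subtracts it from its later receptions in that run. This cancels the private part. Together with the received slots after Phase 2, it obtains
$$n\Big(m_1-\nu_1P_1-\nu_2\frac{m_1D_2}{A_2}\Big)$$
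equations in the previous pool. Given the states, their coefficient vectors are independent and uniform.

By (14), the number of equations exceeds the number of unknowns by a positive multiple of $n$. A uniform $k\times l$ matrix over $\mathbb F_q$ has rank $l$ with probability at least $1-q^{l-k}$. Hence $\mathsf{Rx}_1$ recovers the previous pool with probability tending to one. It then removes all common parts and reads off the symbols it heard in the current block. In the first block there is no common part to remove, so the induction is complete.

For each of the first $K$ blocks, $\mathsf{Rx}_1$ thus obtains $n\nu_1D_1$ of its coded symbols. Their indices depend only on the states, and $\nu_1D_1>R_1$. The same rank bound shows that it decodes its message. The argument for $\mathsf{Rx}_2$ is identical.

**Achievable rates.** For fixed $K$, the error probability averaged over the coefficients tends to zero. Some deterministic choice of coefficients therefore achieves $\frac K{K+1}(R_1,R_2)$. Letting $K\to\infty$ proves the theorem. ∎

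## VI. Proof of Theorem 3.3

The "only if" statement of Part 1 is Theorem 3.1. For the rest of Parts 1 and 2, assume by symmetry that $\gamma_1=0$. We may also assume $A>\max_im_i$, since otherwise time sharing attains $\mathcal C_{\rm out}$. Then $w_1=g_1=0$, and
$$A_1=A_2=D_2=A,\qquad N_2=1,\qquad D_1=A+w_2.$$
Thus (2) describes $\mathcal C_{\rm out}$ with the one extra constraint
$$\frac{N_1R_1}{D_1}+\frac{R_2}A\le1.\tag{15}$$

**Part 1.** At $(0,m_2)$, both (15) and $R_1/m_1+R_2/A\le1$ are strict. Hence a segment of the line $R_1/A+R_2/m_2=1$ starting at this point lies in $\mathcal C$.

**Part 2.** If $N_1/D_1\le1/m_1$, then (15) follows from $R_1/m_1+R_2/A\le1$. When $\gamma_2=0$, we have $N_1/D_1=1/A\le1/m_1$.

For the other case, let $s=P\{\max_ip_i(T)=1\}\ge P_{\rm ACK}$. Since $\mathcal B_1$ is empty, $s=1-\pi(\mathcal K_2)$. Moreover,
$$D_1=A+w_2\ge s+\pi(\mathcal B_2)=sN_1.$$
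Hence $N_1/D_1\le1/s\le1/m_1$ whenever $P_{\rm ACK}\ge m_1$.

**Part 3.** Here $A=(1-\delta)(1+\delta-\delta^3)$. The set $\mathcal B_2$ consists of the lone report "$S_1=0$", which has probability $\delta^2(1-\delta)$ and $(p_1,p_2)=(0,1-\delta)$. The set $\mathcal B_1$ is symmetric. Thus $\gamma_1\gamma_2>0$, and Theorem 3.1 gives $R<(1/A+1/m_1)^{-1}$, which is (3).

Next, $g_i=\delta^2(1-\delta)^2$ and $w_i=\delta^3(1-\delta)$. The set $\mathcal K_i$ consists of $\mathcal B_i$, the empty report, and the report of two erasures, so $\pi(\mathcal K_i)=\delta^2(3-3\delta+\delta^2)$. With $z=1+\delta-\delta^2+\delta^3\ge1$, we obtain
$$A_i=\frac{(1-\delta^2)(1+\delta-\delta^2)}z,\qquad D_i=\frac{(1-\delta)(1+\delta-\delta^2)(z+\delta^2)}z,\qquad N_i=\frac z{z-\delta^2}.$$
The middle expression in (4), used for both rates, meets the first two constraints of (2) with equality. The third constraint reduces to
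$$\delta^3(2+3\delta-\delta^2)\le(1-\delta)z^2.$$
For $\delta\le1/2$, the left side is at most $13/32$ and the right side is at least $1/2$. Finally, the strict inequality in (4) follows from
$$(1+\delta-\delta^2)(2+\delta+\delta^3)-(2+3\delta-\delta^2)=\delta^4(1-\delta)>0.\qquad∎$$

## VII. Discussion on Other Regimes

The converse shows why the known tight cases are special. With reliable feedback from $\mathsf{Rx}_1$, every report favoring it has $x_1=1$. There is then room for only two disjoint looks in Claim 4.3, and each may remove half of the variance. With equal erasure probabilities and feedback links that fail together, the only uncertain report has $y_1=y_2$, so the backward difference in Claim 4.2 is unavailable.

The proof of Theorem 3.1 uses only that the report takes finitely many values, and that reports and states are jointly i.i.d. and independent of the messages. It therefore also covers noisy acknowledgments, with $A=\mathbb E\max_ip_i(T)$.

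## VIII. Conclusion

The outer bound of [1] is not the capacity region in general, for binary inputs or for any other fixed finite field. With public feedback, its boundary is reached at two positive rates exactly when $\gamma_1\gamma_2=0$. We have not determined the capacity region when $\gamma_1\gamma_2>0$. It also remains open whether the corner point of $\mathcal C_{\rm out}$ is achievable when exactly one $\gamma_i$ vanishes and that point violates the third constraint of (2).
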